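# Fixed-Size Slope Tuples of Arbitrary Order for Univariate Piecewise Analytic Expressions

Claude

*Autonomous unpublished manuscript*

**Keywords:** slope tuple, interval analysis, nonsmooth function, range enclosure, convergence order

**MSC 2020:** 65G20, 65G40

## Abstract

Schnurr's second-order slope tuples enclose the range of expressions containing abs, max, min and continuous branchings, but at a kink the enclosure may converge only linearly. For every $k\ge1$, we give an arithmetic for univariate expressions of this kind whose tuples consist of $O(k)$ numbers. An expression of length $L$ requires $O(k^3L)$ rational operations and comparisons, besides evaluations of the elementary functions and their first $k$ derivatives. Suppose that these functions are analytic, that the enclosures of their $k$-th derivatives converge linearly, and that arithmetic is exact. Then the range enclosure converges with order $k+1$, uniformly on compact intervals and without any nondegeneracy condition on kinks or branch tests. This order is optimal in a black-box model. In several variables, we obtain the same order at a cost exponential in the number of nonsmooth operations, and we show that no semialgebraic arithmetic of fixed size has an order greater than one.

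## 1 Introduction

A slope arithmetic evaluates a function expression on tuples that enclose function values and difference quotients. The idea is due to Krawczyk and Neumaier [13] and was developed further by Rump [16] and Ratz [15]. Second-order versions for smooth functions were given by Shen and Wolfe [18] and by Kolev [11]. Schnurr [17, Theorems 3.8, 3.13 and 3.16] proved that second-order tuples can also be propagated through abs, max, min and continuous if-then-else statements. His tuples have fixed size, so the cost is linear in the length of the expression. However, they merge the slopes on both sides of a kink into one interval. The overestimation of the range can therefore be proportional to the diameter of the domain (Example 4.1).

For smooth functions, higher-order remainders are provided by Taylor models [14] and related arithmetics [19]. Cornelius and Lohner [2] obtain higher-order range enclosures from the exact range of an approximating polynomial. Hormann, Yap and Zhang [8] reach every order by computing that range to a prescribed tolerance; see [20] for two variables.

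For expressions containing abs, Griewank's piecewise linearization [5] has been extended to arbitrary order by Griewank, Streubel and Tischendorf [6]. These expansions retain the nested absolute values, so their range is still to be found, and general branch tests are not covered. Piecewise linear bounds are propagated in [10]. Konečný and Neumann [12] compute rigorously with piecewise polynomials, locating roots to a prescribed accuracy and creating new pieces there.

In this paper, we obtain every convergence order for univariate nonsmooth expressions while keeping the fixed tuple size and the linear cost of [17]. The main result is Theorem 3.8. Our enclosures are valid for $C^k$ elementary functions, and they have order $k+1$ if these functions are analytic. For $k=2$, derivatives up to the same order as in [17] thus give cubic instead of linear convergence. The operation count is bounded independently of the interval, since we use neither exact polynomial roots nor iteration to a tolerance. Kinks may coincide or be tangential, and branch tests may vanish to any order. The construction uses a single movable breakpoint on each side of the centre, and it reads each branch test at three points only.

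Section 2 collects the tools. Section 3 defines the arithmetic and proves the main result. Section 4 contains a comparison with [17] and a matching bound on the order. Section 5 treats several variables.

We write $[x]$ for a compact interval or box, $f([x])$ for the exact range, $\operatorname{diam}$ for the diameter in the maximum norm, and $\operatorname{dist}$ for the Hausdorff distance. All nonsmooth operations are expressed by the *switch*
$$\operatorname{sw}(z,d):=\begin{cases}-d&\text{if } z<0,\\ d&\text{otherwise.}\end{cases}$$
Indeed, $|u|=\operatorname{sw}(u,u)$, maximum and minimum are $\frac12(u+v\pm|u-v|)$, and the branching "$u$ if $z<0$, else $v$" is
$$\operatorname{ite}(z,u,v)=\tfrac12\big(u+v+\operatorname{sw}(z,v-u)\big).$$
An *expression* of length $L$ is a sequence of $L$ intermediate results, the last of which is $f$. Each is a variable, a constant, or is formed from earlier ones by $+,-,\cdot$, a switch, or an elementary function. Division uses the elementary function $1/y$.

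We fix $k\ge1$, compute in exact real arithmetic, and make the following assumptions throughout.

**(A1)** All intermediate results are defined and continuous on a compact box $K$. As in [17], an interval evaluation exists on the boxes $[x]\subseteq K$ under consideration.

**(A2)** Each elementary function $\varphi$ is $C^k$ on an open set. Point values and interval enclosures of $\varphi,\dots,\varphi^{(k)}$ are available. The enclosure $\Phi_k(Y)$ of $\varphi^{(k)}$ on an interval $Y$ satisfies $\operatorname{diam}\Phi_k(Y)=O(\operatorname{diam}Y)$, uniformly for $Y$ in compact subsets of the domain.

## 2 Slope models and Bernstein coefficients

Let $x_0\in[x]\subset\mathbb R^n$, $t(x):=\|x-x_0\|_\infty$ and $h:=\max_{[x]}t>0$. For a polynomial $p=\sum_\mu p_\mu(x-x_0)^\mu$, put $|p|_h:=\sum_\mu|p_\mu|h^{|\mu|}$.

**Definition 2.1** A polynomial $p$ of degree at most $k$ and a number $e\ge0$ form a *model* $(p,e)$ of $u$ on $I\subseteq[x]$ if
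$$|u(x)-p(x)|\le e\,t(x),\qquad x\in I.$$

The interval evaluation and the sum, product and chain rules yield a Lipschitz constant $\operatorname{Lip}(w)$ on $[x]$ for each intermediate result $w$. A continuous switch $w=\operatorname{sw}(z,d)$ inherits the constant of $d$. To see this, consider the segment from $x$ to $y$. If $d$ has no zero on it, then $w/d$ is constant there. Otherwise, $|w(x)|+|w(y)|\le\operatorname{Lip}(d)\|x-y\|_\infty$. Hence the model $(w(x_0),\operatorname{Lip}(w))$ is always available.

The next rules adapt Taylor model arithmetic [14] to the weight $t$.

**Definition 2.2** a) $(p,e)\pm(r,e'):=(p\pm r,\ e+e')$.

b) Write $pr=P+Q$, where $Q$ collects the terms of degree greater than $k$. Then
$$(p,e)\cdot(r,e'):=\big(P,\ e|r|_h+e'|p|_h+ee'h+|Q|_h/h\big).$$

c) For $w=\varphi(u)$ and a model $(p,e)$ of $u$, put
$$y_0:=p(x_0),\qquad \Lambda:=|p-y_0|_h/h+e,\qquad Y:=y_0+\Lambda h[-1,1].$$
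Evaluate $\sum_{j\le k}\varphi^{(j)}(y_0)y^j/j!$ at $(p-y_0,e)$ by Horner's scheme, using a) and b). Then add $\Lambda^kh^{k-1}\operatorname{diam}\Phi_k(Y)/k!$ to the error. In the exceptional case that $Y$ is not contained in the domain of $\varphi$, return $(w(x_0),\operatorname{Lip}(w))$.

**Lemma 2.3** a) If the operands are models on $I$, so is the result.

b) Suppose also that $I\neq\emptyset$ and that the operands have coefficients $O(1)$ and errors $O(h^k)$. Then, for small $h$, the exceptional case does not occur and the result obeys bounds of the same kind, uniformly in $[x]$, $x_0$ and $I$. Its polynomial is the one given by truncated Taylor arithmetic.

*Proof:* A polynomial $Q$ without constant term satisfies $|Q(x)|\le|Q|_h\,t(x)/h$. The product rule follows from this and
$$uv-pr=(u-p)r+p(v-r)+(u-p)(v-r).$$
In rule c) we have $|u-y_0|\le\Lambda t$ on $I$. The Taylor remainder is therefore at most $(\Lambda t)^k\operatorname{diam}\Phi_k(Y)/k!$. This proves a).

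In b), we have $|Q|_h=O(h^{k+1})$ and $\Lambda=O(1)$. The interval $Y$ has diameter $O(h)$ and meets the compact set $u(K)$. For small $h$ it lies in a fixed compact subset of the domain, and (A2) applies. □

Now let $r$ be a univariate polynomial of degree at most $k$, and let $0\le\alpha\le\beta$. Its *Bernstein coefficients* on $[\alpha,\beta]$ are
$$b_i=\sum_{j=0}^i\frac{\binom ij}{\binom kj}\,\frac{r^{(j)}(\alpha)}{j!}\,(\beta-\alpha)^j,\qquad i=0,\dots,k.\tag{1}$$
We use the following classical facts (see [4]).

- Interchanging $\alpha$ and $\beta$ in (1) reverses the sequence.
- We have $b_0=r(\alpha)$ and $b_k=r(\beta)$, and $r([\alpha,\beta])$ lies in the convex hull of the $b_i$.
- We have $|b_i|\le C_k\max_{[\alpha,\beta]}|r|$, with $C_k\geq 1$ depending only on $k$.
- If $r\ne0$, the number of its zeros in $(\alpha,\beta)$, with multiplicity, is at most the number of sign changes of the $b_i$ (Descartes' rule).

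The polynomial $t$ has the coefficients $\tau_i=\alpha+i(\beta-\alpha)/k$, and
$$\beta/k\le\tau_i\le\beta\qquad\text{for } i\ge1.\tag{2}$$
Given $\lambda\ge0$, we call the index $i$ *large* if $|b_i|>\lambda\tau_i$. Let $\|r\|_{[\alpha,\beta]}$ be the least $\lambda$ for which no index is large, or $\infty$ if there is none. A *run starting at $\alpha$* is a set $\{0,\dots,j\}$, and a *run starting at $\beta$* is a set $\{j,\dots,k\}$. Runs may be empty.

**Lemma 2.4** a) If $\|r\|_{[\alpha,\beta]}\le\lambda$, then $|r(t)|\le\lambda t$ on $[\alpha,\beta]$. Conversely, the latter bound implies $\|r\|_{[\alpha,\beta]}\le kC_k\lambda$.

b) Suppose that the large indices form the union of a run starting at $\alpha$ and a run starting at $\beta$, and that their coefficients have a common sign. If $|r(t)|>\lambda t$ holds at a point of $[\alpha,\beta]$, then it holds on the whole segment from that point to an endpoint whose run is nonempty.

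*Proof:* The first claim in a) is the convex hull property for $\lambda t\pm r$. For the converse, use $b_0=r(\alpha)$, and use $|b_i|\le C_k\lambda\beta$ and (2) for $i\ge1$.

In b), we may assume that the common sign is positive. Then $r\ge-\lambda t$, and the coefficients of $R:=r-\lambda t$ are positive exactly at the large indices. The claim is clear if no index or every index is large.

Otherwise, let $j\in\{1,2\}$ be the number of nonempty runs. The polynomial $R$ is positive at the corresponding endpoints and at the given point, and it has at most $j$ zeros in $(\alpha,\beta)$. If the claim failed, each of the $j$ segments would contain at least two zeros, counted with multiplicity. This is a contradiction. □

**Lemma 2.5** Let $F$ be analytic near $x_*$, with $F(x_*)=0$. Let $y'$ be sufficiently close to $x_*$, and let $y$ lie between $x_*$ and $y'$, endpoints included. Take the Taylor polynomial of degree $k$ of $F$ at $y$, and let $B_0,\dots,B_k$ be its Bernstein coefficients on the segment from $y$ to $y'$, numbered from $y$. Then there is $\varepsilon\in\{-1,1\}$ with $\varepsilon F(y')\ge0$ and
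$$0\le\varepsilon B_0\le\varepsilon B_1\le\dots\le\varepsilon B_k.$$

*Proof:* The case $F\equiv0$ is trivial. Otherwise, let $m$ be the order of the zero. After a reflection and a change of sign, we have $x_*\le y\le y'$ and $F^{(m)}(x_*)>0$. For $y$ near $x_*$, the numbers $a_j=F^{(j)}(y)/j!$ are then nonnegative for $j\le m$, and $a_m$ is bounded away from zero. With $\ell=y'-y$, formula (1) gives $B_0=a_0$ and
$$B_{i+1}-B_i=\sum_{j=1}^{i+1}\frac{\binom i{j-1}}{\binom kj}\,a_j\ell^j.$$
The terms with $j\le m$ are nonnegative. Terms with $j>m$ occur only together with the term $j=m$, which dominates them for small $\ell$. □

## 3 The automatic computation of piecewise slope tuples for univariate functions

We split $[x]$ at an arbitrary centre $x_0\in[x]$ and treat the two halves separately, omitting a half of length zero. In the variable $t=|x-x_0|$, a half becomes $[0,h]$. From now on, functions are written in this variable, and Section 2 is applied to this half.

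**Definition 3.1** A *piecewise slope tuple of order $k$* for $u$ on $[0,h]$ is a tuple $\mathcal U=(U_h,p,q,c,e)$ such that $U_h=u(h)$, $c\in[0,h]$, $(p,e)$ is a model of $u$ on $[0,c]$, and $(q,e)$ is a model of $u$ on $[c,h]$.

The tuple consists of $2k+5$ real numbers, and $u(0)=p(0)$. We call $p$ on $[0,c]$ the *first piece* and $q$ on $[c,h]$ the *second piece*. Their *outer ends* are $0$ and $h$.

**Remark 3.2** Let $P$ equal $p$ on $[0,c]$ and $q$ on $(c,h]$. The tuple encloses the slope function pointwise:
$$\frac{u(t)-u(0)}t\in\frac{P(t)-u(0)}t+[-e,e],\qquad 0<t\le h.\tag{3}$$
Let $a$ be the right derivative of $P$ at $0$, and let $\delta_2U$ enclose the bounded function $(P(t)-u(0)-at)/t^2$. Then
$$u(t)-u(0)\in[a-e,a+e]\,t+\delta_2U\,t^2.$$
Returning to the variable $x$ and taking hulls over both halves, one recovers a second-order slope tuple in the sense of [17, Definition 3.2].

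**Lemma 3.3** a) If $u$ is a constant or the variable, then $(u(h),u,u,0,0)$ is a tuple for $u$.

b) Let $\mathcal U$ be a tuple for $u$. Put $e(c):=e$ and, for $c'\in[0,h]\setminus\{c\}$,
$$e(c'):=e+\|p-q\|_{[\min\{c,c'\},\,\max\{c,c'\}]}.$$
If $e(c')$ is finite, then $(U_h,p,q,c',e(c'))$ is a tuple for $u$. It is finite whenever $c'\ge c$.

*Proof:* Part a) is clear, and the first claim of b) follows from Lemma 2.4 a). For $c'>c$, a number $\tau_i$ can vanish only if $i=0$ and $c=0$. In that case $p(0)=q(0)=u(0)$, so that $b_0=0$. □

We call this operation *moving $\mathcal U$ to $c'$*.

**Definition 3.4** To form $\mathcal U\pm\mathcal V$ or $\mathcal U\cdot\mathcal V$, either move $\mathcal U$ to the breakpoint of $\mathcal V$, or move $\mathcal V$ to the breakpoint of $\mathcal U$. Choose the move that adds less to the error. Then apply Definition 2.2 to the first pieces and to the second pieces, and keep the larger error. The tuple $\varphi(\mathcal U)$ is formed in the same way, without a move. The value at $h$ is computed directly.

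### Nonsmooth operations

A zero of multiplicity $m$ is a simple zero of the $(m-1)$-th derivative. We use this classical observation for all $m\le k$ at once.

**Definition 3.5** The *candidates* of $\mathcal U$ are $0$, $h$, $c$, and the following points. For each polynomial $p^{(j)}$ and $q^{(j)}$ with $0\le j<k$, perform $\lceil\log_2(k+1)\rceil$ Newton steps from $t=0$, and take the point of $[0,h]$ nearest to the result. An iteration that meets a division by zero is discarded. So is every point $c'$ with $e(c')=\infty$.

**Definition 3.6** Let $\mathcal Z$ and $\mathcal D=(D_h,p,q,c,e)$ be tuples for $z$ and $d$. Put $\sigma_-:=\operatorname{sw}(z(0),1)$ and $\sigma_+:=\operatorname{sw}(z(h),1)$.

A candidate $c'$ of $\mathcal D$ and a number $\lambda\ge e(c')$ are *admissible* if, after moving $\mathcal D$ to $c'$, each piece has the following properties:

1. The coefficients at its large indices have a common sign.
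2. Its large indices form a run starting at its outer end.

There is one exception to condition 2. If $c'=0$ and $\sigma_-=\sigma_+$, the second piece may have a further run starting at $0$.

For an admissible pair that minimizes $e(c')+2\lambda$, we define
$$\operatorname{sw}(\mathcal Z,\mathcal D):=\big(\sigma_+D_h,\ \sigma_-p,\ \sigma_+q,\ c',\ e(c')+2\lambda\big).$$

A piece of length zero always satisfies both conditions. Hence $c'=h$ is admissible for sufficiently large $\lambda$, because then only the index $0$ can be large on the first piece. To find the minimum, it suffices to test $\lambda=e(c')$ and the finite ratios $|b_i|/\tau_i$ that exceed $e(c')$.

### Range enclosures and their convergence

**Definition 3.7** Let a tuple for $f$ be given. For each candidate $c'$, move the tuple to $c'$ and form the hull of the intervals $b_i+e(c')\tau_i[-1,1]$ over both pieces. Intersect these hulls over all candidates. The interval $S$ is the hull of the results for the two halves of $[x]$.

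**Theorem 3.8** Let $f$ be given by a univariate expression of length $L$ satisfying (A1) and (A2).

a) For every $x_0\in[x]$, the above rules yield piecewise slope tuples for all intermediate results, and $f([x])\subseteq S$. They use $O(k^3L)$ rational operations and comparisons, and $O(k)$ of the evaluations in (A2) for each occurrence of an elementary function.

b) Suppose that the elementary functions are real analytic. Then there are $C,h_0>0$, independent of $[x]$ and $x_0$, with the following property. For all $[x]\subseteq K$ with $\operatorname{diam}[x]\le h_0$ and all $x_0\in[x]$, the tuples of all intermediate results satisfy $e\le C(\operatorname{diam}[x])^k$, and
$$\operatorname{dist}\big(S,f([x])\big)\le C(\operatorname{diam}[x])^{k+1}.$$

*Proof of a):* Lemmas 2.3 and 3.3 cover the smooth operations. Let $w=\operatorname{sw}(z,d)$. Consider a point $t$ of a piece with polynomial $r$ and sign $\sigma$, that is, $(r,\sigma)=(p,\sigma_-)$ or $(q,\sigma_+)$. If $|r(t)|\le\lambda t$, then
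$$|w(t)-\sigma r(t)|\le|d(t)|+|r(t)|\le(e(c')+2\lambda)\,t.$$
Otherwise, Lemma 2.4 b) and $\lambda\ge e(c')$ show that $d$ has no zero on a segment from $t$ to an endpoint whose run is nonempty. By admissibility, $w=\sigma d$ at that endpoint. On the segment, $w/d$ is continuous with values in $\{-1,1\}$. Thus $w(t)=\sigma d(t)$, and the error is at most $e(c')t$.

The inclusion $f([x])\subseteq S$ is the convex hull property for $r\pm e(c')t$.

There are at most $2k+3$ candidates, and each needs $O(k^2)$ operations. Horner's scheme needs $k$ products of cost $O(k^2)$. This gives the operation count. □

We now prepare the proof of b). By compactness, it suffices to fix $x_*\in K$ and to consider halves that lie within a small distance $\rho$ of $x_*$. By reflection, we need only treat right halves. We shall decrease $\rho$ finitely many times. All constants may depend on $x_*$, but not on $x_0$ or $h$.

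For small $\rho$, each switch makes the same decision at all points of $K\cap(x_*,x_*+\rho)$, and likewise on the left. Freeze the decisions made on the left, at $x_*$, or on the right (compare the branch extensions in [9]). This gives at most three *branches* of each intermediate result $u$. Every branch is analytic in a full neighbourhood of $x_*$ and takes the value $u_*:=u(x_*)$ there. These assertions follow together by induction along the expression. Indeed, an analytic branch of $z$ vanishes identically or has no zero in a punctured neighbourhood of $x_*$, and continuity determines the value of each branch at $x_*$.

Put $t_*:=x_*-x_0$, and let $\xi$ be the point of $[0,h]$ nearest to $t_*$. Let $u^-$ and $u^+$ be the branches selected at $t=0$ and $t=h$. Then $u=u^-$ on $[0,\xi]$ and $u=u^+$ on $[\xi,h]$.

We call a tuple *accurate* if $e=O(h^k)$ and $p,q$ are the Taylor polynomials of degree $k$ of $u^-,u^+$ at $0$. In that case,
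$$(u^--p)^{(j)}(t),\ (u^+-q)^{(j)}(t)=O(t^{k+1-j}),\qquad 0\le j\le k,\quad t\in[0,h].\tag{4}$$
Between $c$ and $\xi$, the function $u$ equals one branch and is modelled by the Taylor polynomial of the other. Therefore,
$$u^-(t)-u^+(t)=O(h^kt)\tag{5}$$
holds between $c$ and $\xi$. By (4) and Lemma 2.4 a), *a move across any interval on which (5) holds adds only $O(h^k)$ to the error.*

Let $m\in\{1,2,\dots,\infty\}$ be the smaller of the orders to which $u^--u_*$ and $u^+-u_*$ vanish at $t_*$. We call $c'\in[0,h]$ *close* in either of two cases:

- $t_*\notin(0,h)$ and $c'=\xi$;
- $t_*\in(0,h)$, $m\le k$ and $c'-t_*=O(t_*h^{k+1-m})$.

In the second case, $|c'-t_*|\le t_*/2$ for small $\rho$.

**Lemma 3.9** Let $\mathcal U$ be accurate and let $c'$ be close.

a) We have $e(c')=O(h^k)$. If $t_*\in[0,h]$, then $q(c')-u_*=O(h^kc')$.

b) After moving to $c'$, the coefficients of each piece $[\alpha,\beta]$ satisfy
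$$b_i=u_*+B_i+O(h^k\beta).$$
Here the numbers $\varepsilon B_i$ are nonnegative and do not decrease towards the outer end, for a sign $\varepsilon$ with $\varepsilon(u-u_*)\ge0$ at that end.

*Proof:* First let $c'=\xi$. Then a) follows from (4) and (5). Let $B_i$ be the Bernstein coefficients, on the piece in question, of the Taylor polynomial at $\xi$ of the corresponding function $u^\pm-u_*$. Since $\xi$ lies between $t_*$ and each outer end, Lemma 2.5 applies. On the piece, this Taylor polynomial differs from $p-u_*$ or $q-u_*$, respectively, by $O(\beta^{k+1})$. This proves b).

Now let $\xi=t_*\in(0,h)$, and let $c'$ be any close point. Between $t_*$ and $c'$ we have
$$u^\pm(t)-u_*=O\big(h^{m-1}|c'-t_*|\big)=O(h^kt).$$
Together with (4) and (5), this gives a). By (4), $p^{(j)}(0)$ and $q^{(j)}(h)$ are $O(h^{m-j})$ for $1\le j\le m$, and the higher derivatives are bounded. Expand (1) about the outer end. It shows that the derivative of each $b_i$ with respect to the breakpoint is $O(h^{m-1})$. Passing from $t_*$ to $c'$ thus changes $b_i$ by $O(h^kt_*)$. Since $t_*\le2\beta$, part b) follows. □

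**Lemma 3.10** An accurate tuple has a close candidate if $t_*\notin(0,h)$. It also has one if $t_*\in(0,h)$, $m\le k$, and either $m\ge2$ or $u_*=0$.

*Proof:* By Lemma 3.9 a), a close point has finite $e(c')$. In the first case, take $\xi\in\{0,h\}$.

In the second case, suppose that $u^-$ attains the order $m$, and put $r=p^{(m-1)}$. The argument for $u^+$ and $q$ is the same. The hypothesis gives $(u^-)^{(m-1)}(t_*)=0$, so $r(t_*)=O(t_*^{k+2-m})$ by (4). The coefficients of $r$ are bounded, and $r'(0)=(u^-)^{(m)}(0)$ is bounded away from zero. For $|t-t_*|\le t_*$, a Newton step $t\mapsto t'$ therefore satisfies
$$t'-t_*=\frac{r'(t)(t-t_*)-r(t)}{r'(t)}=O\big(|t-t_*|^2+t_*^{k+2-m}\big).$$
For small $\rho$, this implies $|t'-t_*|\le t_*$. After $\nu$ steps from $0$, the error is $O(t_*^{\min\{2^\nu,\,k+2-m\}})$. Since $2^\nu\ge k+1$, it is $O(t_*h^{k+1-m})$. Projection onto $[0,h]$ does not increase it. □

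*Proof of Theorem 3.8 b):* We first show by induction that all tuples are accurate. This is clear for constants and the variable.

**1. Smooth operations.** Of the analytic functions $u^--u^+$ and $v^--v^+$, one vanishes at $x_*$ to at least the order of the other. So we may assume $|u^--u^+|\le C|v^--v^+|$. The constant is uniform, since there are only finitely many branches.

Estimate (5) for $u$ then holds between $\xi$ and the breakpoint of $\mathcal V$, as well as between $\xi$ and the breakpoint of $\mathcal U$. Hence it holds between the two breakpoints, and the cheaper move adds $O(h^k)$. Lemma 2.3 b) completes this case and also covers $\varphi(\mathcal U)$.

**2. Switches.** The polynomials $\sigma_-p$ and $\sigma_+q$ are the required Taylor polynomials. It remains to find one admissible pair with $\lambda=O(h^k)$. The order $m$ now refers to $d$.

*Case 1: $d_*\ne0$.* All Bernstein coefficients are $d_*+O(\rho)$. For $c'=c$ and $\lambda=e$, all indices are large and all signs agree.

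*Case 2: $d_*=0$, $t_*\in(0,h)$ and $m>k$.* On $[t_*,h]$ we have $d^\pm(t)=O(t^{k+1})$, so (5) holds there too. Thus $e(h)=O(h^k)$. Moreover, $p=O(h^{k+1})$ on $[0,h]$. For $c'=h$ and a suitable $\lambda=O(h^k)$, only the index $0$ can be large on the first piece. The second piece has length zero.

*Case 3: all other situations.* Here $d_*=0$, and Lemma 3.10 gives a close candidate $c'$. We need only consider pieces of positive length. Put $R_i=|b_i|/\tau_i$ for $i\ge1$. By Lemma 3.9 and (2), there is a positive $\eta=O(h^k)$ with $\eta\ge e(c')$ such that, on each piece,
$$\varepsilon b_i\ge-\eta\tau_i\quad(i\ge1),\qquad R_i\le kR_j+\eta\quad(i,j\ge1,\ j\text{ nearer to the outer end than }i).\tag{6}$$
If $t_*\in[0,h]$, we may also assume $|q(c')|\le\eta c'$.

There are at most $2k$ ratios in total. So for one of the $2k+1$ values $\lambda=\eta(k+1)^l$, $0\le l\le2k$, no ratio lies in $(\lambda,(k+1)\lambda]$. Fix this $\lambda$. If $i\ge1$ is large, then $R_i>(k+1)\lambda$. By (6), $b_i$ has the sign $\varepsilon$, and every $j\ge1$ nearer to the outer end is large. It remains to check the index $0$.

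Suppose that the first piece has positive length, so that $t_*>0$. If $d^-\equiv0$, no index is large. Otherwise, $t_*$ is the only nearby zero of $d^-$. Then $b_0=d(0)$ is nonzero and has the sign $\varepsilon$. Since $\tau_0=0$, the index $0$ is large, and the large indices form a run starting at $0$.

Suppose that the second piece has positive length, so that $t_*<h$. If $t_*\ge0$, its index $0$ is not large, since $|q(c')|\le\eta c'$. If $t_*<0$, then $c'=0$ and $\sigma_-=\sigma_+$. Also, $d^+$ vanishes either identically or nowhere on $[0,h]$, so $\varepsilon b_0\ge0$. The exception in Definition 3.6 applies.

Hence $(c',\lambda)$ is admissible, and the induction is complete.

**3. The range.** It suffices to find a candidate for $f$ with $e(c')=O(h^k)$ whose Bernstein coefficients all lie within $O(h^{k+1})$ of $f([0,h])$. The first and last coefficients of a piece lie within $e(c')h$ of this range. So it is enough that the coefficients of each piece are within $O(h^{k+1})$ of a monotone sequence. By Lemma 3.9, every close candidate has this property.

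By Lemma 3.10, only $t_*\in(0,h)$ with $m>k$ or $m=1$ remains. In these cases we take $c'=c$.

- If $m>k$, then $p$ and $q$ equal $f_*+O(h^{k+1})$ on $[0,h]$, and so do their Bernstein coefficients.
- If $m=1$ and $(f^-)'(t_*)\ne(f^+)'(t_*)$, then (5) at $t=c$ gives $c-t_*=O(h^kc)$. Hence $c\le2t_*$, and $c$ is close.
- If $m=1$ and these derivatives agree, both are nonzero. For $r=p,q$, formula (1) gives $b_{i+1}-b_i=(\beta-\alpha)(r'(\alpha)+O(h))/k$, with $r'(\alpha)$ bounded away from zero. The coefficients are therefore monotone.

Taking the hull over both halves completes the proof. □

**Remark 3.11** The constants $C$ and $h_0$ depend on the expression, in particular on the separation of its kinks. The algorithm does not need to know them. On wide intervals, $S$ need not be sharper than the enclosures of [17], but the two can be intersected within the same cost bound.

## 4 Comparison and optimality

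The following example can be followed by hand. Its branch test has a zero of multiplicity $101$.

**Example 4.1** Let $d(x)=x+x^2$ and
$$f(x)=\operatorname{ite}\big(x^{101},-d(x),d(x)\big)=\operatorname{sw}\big(x^{101},d(x)\big)$$
on $[-a,a]$, where $0<a\le1/8$. The range is $[0,a+a^2]$. Take $x_0=-a$.

In every second-order slope tuple for $f$, both first-order components contain $f'(x_0)=-(1-2a)$. Hence the enclosures $S_1$ and $S_2$ of [17, (24) and (25)] both contain $-a+3a^2$. With the centre $x_0=0$, they both contain $-a$. So does the interval evaluation of the ite-expression. Even the intersection of these enclosures converges only linearly.

Now apply Section 3 with $k=1$ and $x_0=-a$. The tuple for $d$ has
$$p=q=a^2-a+(1-2a)t,\qquad e=2a.$$
The switch selects the Newton candidate $c'=a(1-a)/(1-2a)\le7a/6$ with $\lambda=2a$. The new error is $6a$, and
$$S\subseteq[-7a^2,\ a+9a^2].$$
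By Theorem 3.8, the overestimation for general $k$ is $O(a^{k+1})$.

The order $k+1$ cannot be raised with the information in (A2). The proof is a standard adversary argument; compare Hertling's bound [7] for quadratic convergence.

**Proposition 4.2** Consider a deterministic enclosure method that is valid for all $C^\infty$ elementary functions. Suppose that it accesses them only through at most $N$ queries. Each query returns the exact range of some $\varphi^{(j)}$, $j\le k$, on a compact interval or at a point.

Let $f=\varphi_1-\varphi_2$, where $\varphi_1$ and $\varphi_2$ are separate elementary functions that both equal $\exp$. Then the enclosure on $[0,h]$, $h\le1$, has diameter at least $\gamma_k(h/(2N+1))^{k+1}$, where $\gamma_k>0$ depends only on $k$.

*Proof:* Some interval $(a,a+\ell)\subseteq[0,h]$ with $\ell=h/(2N+1)$ contains no endpoint of a query. Fix a smooth $\psi\not\equiv0$ with support in $(0,1)$ and $|\psi^{(j)}|\le1/2$ for $j\le k+1$. Add $\ell^{k+1}\psi((x-a)/\ell)$ to $\varphi_1$. The derivatives of order at most $k$ remain increasing, and their values at the endpoints of the queries are unchanged. The method therefore returns the same interval. It must contain the range of $\ell^{k+1}\psi$. □

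## 5 Multivariate functions

Let the expression have $n$ variables and $s$ switches, and let $t$ and $h$ be as in Section 2. We again use continuity to avoid approximating the branch tests, but now keep one model for each choice of branches.

**Definition 5.1** For each $\sigma\in\{-1,1\}^s$, compute pairs $(p_{u,\sigma},e_{u,\sigma})$ by Definition 2.2, starting from exact models of the constants and variables. At the $j$-th switch $\operatorname{sw}(z,d)$, replace the pair $(p,e)$ of $d$ by $(\sigma_jp,3e)$.

For $x\in[x]$, define $\sigma(x)$ recursively. Let $(p,e)$ be the pair of $d$ at the $j$-th switch, which is determined by $\sigma_1(x),\dots,\sigma_{j-1}(x)$, and put
$$\sigma_j(x):=\begin{cases}\operatorname{sw}(z(x),1)&\text{if } |p(x)|>e\,t(x),\\ 1&\text{otherwise.}\end{cases}$$
Let $I_\sigma:=\{x\in[x]:\sigma(x)=\sigma\}$. Define $S$ as the closed interval hull of the sets $p_{f,\sigma}(I_\sigma)+e_{f,\sigma}h[-1,1]$ with $I_\sigma\neq\emptyset$.

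**Theorem 5.2** Fix $n$ and $k$, and assume (A1) and (A2). Then $f([x])\subseteq S$, and
$$\operatorname{dist}\big(S,f([x])\big)=O\big((\operatorname{diam}[x])^{k+1}\big)$$
uniformly for small $[x]\subseteq K$ and $x_0\in[x]$. The interval $S$ can be computed with $O(2^{\kappa s}L)$ operations, where $\kappa=\kappa(n,k)$. The operations are those of Theorem 3.8 a), together with the extraction of real roots of polynomials whose degree is bounded in terms of $n$ and $k$.

*Proof:* We show by induction that $(p_{u,\sigma},e_{u,\sigma})$ is a model of $u$ on $I_\sigma$. By Lemma 2.3, only a switch $w$ needs attention. If $|p(x)|>e\,t(x)$, then $w(x)=\sigma_jd(x)$. Otherwise,
$$|w(x)-\sigma_jp(x)|\le|d(x)|+|p(x)|\le3e\,t(x).$$
Thus $f([x])\subseteq S$. For $I_\sigma\ne\emptyset$, the same induction with Lemma 2.3 b) gives $e_{f,\sigma}=O(h^k)$. The overestimation is at most $2h$ times the largest of these errors.

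Let $\mathcal P$ consist of the polynomials $p\pm e\,(x-x_0)_i$, $1\le i\le n$, for all pairs $(p,e)$ that enter a switch as the operand $d$. There are at most $2n\cdot 2^s$ of them, and their signs determine all tests $|p|>e\,t$.

We claim that $\sigma(x)$ is constant on each connected subset of $[x]$ on which these signs are constant. Suppose that this is known for the first $j-1$ components. If the $j$-th test fails on the set, then $\sigma_j=1$ there. If it holds, then $d$ has no zero on the set. So $\sigma_j=w/d$ is continuous and hence constant.

We use cylindrical algebraic decomposition [1, Chapters 5 and 11]. For $M$ polynomials of bounded degree in a fixed number of variables, it needs $M^{O(1)}$ operations. It yields a partition into connected cells of constant signs, a sample point of each cell, and the projection of each cell onto the first axis.

Apply it in the coordinates $(y,x)$ to $\mathcal P$, the linear polynomials defining $[x]$, and all $y-p_{f,\sigma}(x)$. On each cell over $[x]$, the vector $\sigma(x)$ is constant, and it is found in $O(L)$ operations at the sample point. Keep the cell if $y=p_{f,\sigma(x)}(x)$ there. The kept cells with $\sigma(x)=\sigma$ form the graph of $p_{f,\sigma}$ over $I_\sigma$. Their projections give $p_{f,\sigma}(I_\sigma)$. □

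### Tuples of fixed size

Some growth of the tuples is unavoidable. By a *semialgebraic arithmetic of size $N$*, we mean one that represents each intermediate result by a vector in $\mathbb R^N$. For each operation, this vector is a fixed semialgebraic function of the box and the operand vectors. For variables and constants, it is such a function of the box and the value of the constant. The endpoints of the enclosure are semialgebraic functions of the box and the last vector. The definition covers all rules made of a bounded number of rational operations, comparisons and root extractions.

**Theorem 5.3** Suppose that a semialgebraic arithmetic of size $N$ gives valid enclosures for all bivariate expressions built from $+$, $-$, multiplication by constants and abs. Then there is such an expression whose range on $[0,h]^2$ is overestimated by an amount that is not $O(h^\alpha)$, as $h\to0$, for any $\alpha>1$.

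*Proof:* For $a\in\mathbb R^{N+1}$, put
$$u_a(x)=\sum_{i=1}^{N+1}a_i\Big|x_1-\frac{i}{N+2}\,x_2\Big|.$$
The absolute values have distinct kinks, so they are linearly independent on $[0,1]^2$. By homogeneity, $\max_{[0,h]^2}|u_a|\ge\gamma\|a\|_2h$ for some $\gamma>0$.

Let $T(a,h)\in\mathbb R^N$ be the vector computed for $u_a$. Let $E(a,h)$ be the largest absolute value in the enclosure computed for $u_a-u_a\equiv0$. Both maps are semialgebraic. By the cell decomposition theorem [3, Chapter 3], the half-space $h>0$ has a finite cylindrical decomposition, with $h$ as the last coordinate, on whose cells both maps are continuous. Take the lowest cell above an open cell in $a$-space. It contains $B\times(0,h_1)$ for some closed ball $B$ and some $h_1>0$.

If the theorem were false, the closed sets
$$A_j=\big\{a\in B:\ E(a,h)\le jh^{1+1/j}\ \text{ for } 0<h<\min\{h_1,1/j\}\big\},\qquad j\in\mathbb N,$$
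would cover $B$. By Baire's theorem, some $A_j$ contains a closed ball of radius $R>0$. For each small $h$, the Borsuk–Ulam theorem gives antipodal points $a,a'$ on its boundary with $T(a,h)=T(a',h)$.

The expressions $u_{a'}-u_a$ and $u_a-u_a$ then receive the same enclosure. Hence
$$2\gamma Rh\le E(a,h)\le jh^{1+1/j},$$
which is impossible for small $h$. □

## 6 Conclusion

For univariate expressions with analytic elementary functions and continuous intermediate results, kinks and branchings need not lower the convergence order of a slope arithmetic. Under (A1) and (A2), tuples of $O(k)$ numbers give range enclosures of order $k+1$ at a cost linear in the length of the expression. In several variables the same order is attainable, but not by a semialgebraic arithmetic of fixed size. We have not shown that the exponential cost in Theorem 5.2 is necessary.

All results concern exact arithmetic. In particular, Section 3 needs the exact signs of the branch tests at the centre and the endpoints. A floating-point implementation is left for future work.
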